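\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[The uniform law of large numbers for positive pre-channels]{The uniform law of large numbers \\ for positive generalized quantum channels}
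\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,A_1,A_2,\ldots$ be uniformly bounded i.i.d. operators on a Schatten class $\Tcal_p$, $1\leq p\leq 2$. It is known that $e^{A_1t/n}\ldots e^{A_nt/n}x$ approaches $e^{\Expect At}x$ in the Hilbert--Schmidt norm for each fixed $x$. We ask how many factors are needed for one realization to serve all inputs of norm one supported on a $d$-dimensional subspace. If the semigroups preserve positivity, we show that the expected worst-case error at a fixed time is $O(\sqrt{(1+\log d)/n})$. This order is optimal for $n\geq\log d$. Complete positivity is not assumed. In the norm of $\Tcal_q$, $p\leq q\leq 2$, we obtain the upper bound $O(((1+\log d)/n)^{1-1/q})$. The proof rests on a Khintchine inequality for positive maps and a dimension-free decomposition of bounded generators of positive semigroups.
\end{abstract}

\maketitle
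\thispagestyle{empty}

\tableofcontents

\section{Introduction}

The law of large numbers (LLN) for random semigroups says that the composition $e^{A_1t/n}\ldots e^{A_nt/n}$ with independent identically distributed (i.i.d.) generators is close to the semigroup of the mean generator. For quantum dynamical semigroups it was studied in \cite{GOSS}. Dzhenzher and Sakbaev \cite{DS} considered \emph{pre-channels}, that is, arbitrary bounded operators on a Schatten class $\Tcal_p$, for $1\leq p\leq 2$. A special feature of their setting is that the generators are bounded in $\Tcal_p$, while the error on a fixed input is measured in the weaker norm of $\Tcal_2$. This makes their Chebyshev inequality free of the dimension.

Qualitative convergence is by now well understood. The strong LLN was obtained for uniformly smooth spaces in \cite{DS2}. Komagorov \cite{Kom} proved it in the operator norm of any Banach space for Bochner integrable generators, which covers the conjecture of \cite{DS}. These theorems do not say how large $n$ must be in comparison with the size of the system. We ask the following question: \emph{how many factors are needed for a single realization to be accurate in $\Tcal_2$ on all inputs of a $d$-level system at once?}

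Two cases are known. For Hamiltonian generators, Chen, Huang, Kueng and Tropp \cite{CHKT} obtained the error $O(\sqrt{\log d/n})$, even in the diamond norm. For $p=2$ the same rate follows from concentration of matrix products \cite{HNTW}; see also \cite{Fukuda} for matrix concentration applied to channels. Neither case covers general dissipative dynamics, since a quantum channel on $\Cx^d$ can have norm $\sqrt d$ in $\Tcal_2$. Chen, Li, Lu and Ying \cite[Remark~2]{CLLY} point to the lack of contractivity as the obstacle to using the Hilbert--Schmidt norm for random Lindblad products. Their bound for a single realization \cite[Theorem~7]{CLLY} concerns a fixed input and a weighted norm, and its prefactor can be exponential in the number of qubits.

We answer the question for all $1\leq p\leq 2$ under one additional assumption: the semigroups map positive operators to positive operators. Then $O(\delta^{-2}(1+\log d))$ factors give accuracy $\delta$, and this order cannot be improved. To our knowledge, this is new already for Lindblad generators. The result also holds without complete positivity, and the evolution may leave the $d$-dimensional subspace of inputs. Positivity is used throughout the proof, and we make no claim without it. Indeed, for general pre-channels and $p=1$ one meets random sums of arbitrary trilinear forms on Hilbert spaces, whose geometry differs from that of matrices \cite{BGJLR,FXLL}.

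There are two main steps. The first is a Khintchine inequality for positive maps $\Tcal_p\to\Tcal_q$. Such maps need not have Kraus operators. We replace these by a two-term factorization of each matrix entry, using a splitting principle from the operator space Grothendieck theorem \cite{PS,Xu,HM}. The second step writes a bounded generator of a positive semigroup as a difference of two positive maps of comparable norm. The method of Ivanisvili, van Handel and Volberg \cite{IVV} then carries the estimate from sums to compositions.

All results are stated in \S\ref{s:main}, the main one being Theorem~\ref{t:main}. Four auxiliary lemmas are collected in \S\ref{s:lemmas}. The two steps are carried out in \S\ref{s:khin} and \S\ref{s:gen}, and are combined in \S\ref{s:proof}. The lower bounds and the strong law are proved in \S\ref{s:lower}.

\section{Background and statements}\label{s:main}

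\subsection*{Topology}

Let $\Hcal$ be a separable complex Hilbert space. For $1\leq p<\infty$ let $\Tcal_p=\Tcal_p(\Hcal)$ be the Schatten class with the norm $\norm{\cdot}_p$. The operator norm is $\norm{\cdot}_\infty$, and $p^*$ is the conjugate exponent. For vectors $\xi,\eta$ we write $\xi^*\eta$ for the inner product and $\eta\xi^*$ for the corresponding operator of rank at most one. The letter $C$ denotes absolute constants, which may change from line to line.

Following \cite{DS}, we call bounded linear maps between Schatten classes \emph{pre-channels}. The norm of $U\colon\Tcal_p\to\Tcal_q$ is denoted by $\norm{U}_{p\to q}$. A pre-channel $U$ is \textbf{\emph{positive}} if $Ux\geq0$ whenever $x\geq0$. For a non-zero orthogonal projection $E$ of finite rank and $p\leq q$ put
\[
    \norm{U}_{E;p,q}:=\sup\{\norm{Ux}_q : x=ExE,\ \norm{x}_p\leq1\}.
\]
Only the input is restricted here. If $\dim\Hcal<\infty$ and $E=I$, this is $\norm{U}_{p\to q}$.

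\subsection*{Probability}

A \textbf{\emph{random pre-channel}} is a uniformly bounded map $A\colon\Omega\to\Lcal(\Tcal_p)$ on a probability space such that $Ax$ is measurable for every $x\in\Tcal_p$. Discrete distributions are a special case. The expected value is defined by the Bochner integrals $(\Expect A)x:=\Expect(Ax)$.

Distributions and independence refer to the Borel sets of the strong operator topology. On bounded sets this topology is separable and metrizable, and composition and the exponential are continuous. So all quantities below are measurable, and Fubini's theorem gives $\Expect(AB)=(\Expect A)(\Expect B)$ for independent $A,B$.

By $\eps_1,\eps_2,\ldots$ we denote independent uniformly distributed signs.

\begin{theorem}[Khintchine inequality; proved in \S\ref{s:khin}]\label{t:khin}
Let $1\leq p\leq q\leq2$. Let $T_1,\ldots,T_n\colon\Tcal_p(\Cx^d)\to\Tcal_p(\Hcal)$ be positive pre-channels with $\norm{T_j}_{p\to p}\leq1$. Then
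\[
    \Expect\Bigl\lVert\sum_{j=1}^n\eps_jT_j\Bigr\rVert_{p\to q}\leq Cn^{1/q}(1+\log d)^{1-1/q}.
\]
\end{theorem}

\subsection*{Semigroups}

We say that $A\in\Lcal(\Tcal_p)$ \emph{generates a positive semigroup} if $e^{At}$ is positive for all $t\geq0$. Such an $A$ need not be positive itself.

\begin{theorem}[Generators; proved in \S\ref{s:gen}]\label{t:gen}
Let $1\leq p<\infty$. Let $A\in\Lcal(\Tcal_p)$ generate a positive semigroup, and let $\norm{A}_{p\to p}\leq L$. Then $A=\Psi-\Phi$, where $\Psi,\Phi$ are positive pre-channels with
\[
    \norm{\Psi}_{p\to p}\leq14L,\qquad\norm{\Phi}_{p\to p}\leq13L.
\]
If $\dim\Hcal=\infty$, then also $Ax=\Psi_0x+Gx+xG^*$ with a positive pre-channel $\Psi_0$ and $\norm{G}_\infty\leq2L$.
\end{theorem}

The last assertion is a by-product of the proof. It is an analogue of the Lindblad form \cite{Lindblad} for semigroups that are merely positive. In finite dimension such a representation can fail \cite{KOST}.

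Let $L>0$ and $\kappa\geq0$. A random pre-channel $A\colon\Omega\to\Lcal(\Tcal_p)$ is \textbf{\emph{$(L,\kappa)$-admissible}} if each of its values generates a positive semigroup and satisfies
\[
    \norm{A}_{p\to p}\leq L,\qquad\norm{e^{At}}_{p\to p}\leq e^{\kappa t}\quad\text{for all }t\geq0.
\]
The second inequality always holds with $\kappa=L$. If $p=1$ and the positive semigroups preserve the trace, it holds with $\kappa=0$. In particular, $\kappa=0$ for quantum channels on $\Tcal_1$. Given independent copies $A_1,A_2,\ldots$ of $A$, put
\[
    W_n(t):=e^{A_1t/n}\ldots e^{A_nt/n},\qquad
    Z_n(t,E):=\norm{W_n(t)-e^{\Expect At}}_{E;p,q}.
\]

\begin{theorem}[Main result; proved in \S\ref{s:proof}]\label{t:main}
Let $1\leq p\leq q\leq2$. Let $A\colon\Omega\to\Lcal(\Tcal_p)$ be $(L,\kappa)$-admissible, and let $\rank E=d$. Then for all $n\geq1$ and $t,s>0$
\begin{gather}
    \label{eq:mean}
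    \Expect Z_n(t,E)\leq CLte^{\kappa t}\left(\frac{1+\log d}{n}\right)^{1-1/q},\\
    \label{eq:tail}
    \Pr\bigl\{Z_n(t,E)>\Expect Z_n(t,E)+sLte^{\kappa t}\bigr\}\leq e^{-ns^2/2}.
\end{gather}
\end{theorem}

For example, consider random Lindblad generators on $m$ qubits whose norms in $\Lcal(\Tcal_1)$ are at most $L$. If $n\geq CL^2t^2m/\delta^2$, then with probability at least $1-e^{-m}$ the composition $W_n(t)$ has Hilbert--Schmidt error at most $\delta$ on every state.

\begin{theorem}[Lower bounds; proved in \S\ref{s:lower}]\label{t:lower}
Let $\dim\Hcal=\infty$ and $1\leq p\leq q\leq2$. In each of the following cases there are a $(1,1)$-admissible $A$, generating completely positive semigroups, and a projection $E$ of rank $d$ with the stated property.
\begin{enumerate}
    \item[(a)] For any $n\geq1$ and $d\geq2$, we have $\Expect Z_n(1,E)\geq c_0\min\{1,\sqrt{\log d/n}\}$ with an absolute constant $c_0>0$.
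    \item[(b)] For any $n\geq2$ and $d=1$, we have $\Expect Z_n(1,E)\geq\frac14n^{-(1-1/q)}$.
    \item[(c)] For $q=p$, $n=mN$ and $d=(N+1)^m$ with integers $m\geq1$ and $N\geq2$, we have
    \[
        \Expect Z_n(1,E)\geq\frac18\left(\frac{\log d}{n\log(N+1)}\right)^{1-1/p}.
    \]
\end{enumerate}
\end{theorem}

Thus for $q=2$ and $n\geq\log d$ the dependence of \eqref{eq:mean} on $n$ and $d$ is optimal. For $q<2$ the exponent of $n$ is optimal. For $q=p$ and the pairs $(n,d)$ in (c), the bound is optimal up to a factor $C\log(N+1)$. We do not determine the exact dependence on $d$ for $1<q<2$. The threshold for the strong law, however, is the same for all $q>1$.

\begin{corollary}[Uniform strong law; proved in \S\ref{s:lower}]\label{c:slln}
Let $\dim\Hcal=\infty$, $1\leq p\leq q\leq2$ and $q>1$. For non-zero projections $E_1\leq E_2\leq\ldots$ of finite rank the following are equivalent.
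\begin{enumerate}
    \item[(i)] For every admissible $A$ and every $T>0$ we have $\sup_{t\in[0,T]}Z_n(t,E_n)\to0$ almost surely.
    \item[(ii)] $\log\rank E_n=o(n)$.
\end{enumerate}
\end{corollary}

\section{Auxiliary lemmas}\label{s:lemmas}

After polarization, the first lemma becomes the two-term splitting principle for bilinear forms from \cite{PS,Xu,HM}; see also \cite{Elmursi}. We include a proof for matrices.

\begin{lemma}[Splitting]\label{l:split}
Let $a,b,c$ be $d\times d$ matrices with $b,c\geq0$. Suppose that $|\psi^*a\psi|^2\leq(\psi^*b\psi)(\psi^*c\psi)$ for all $\psi\in\Cx^d$. Then
\[
    a=b^{1/2}\alpha c^{1/2}+c^{1/2}\beta b^{1/2}\quad\text{for some $\alpha,\beta$ with }\norm{\alpha}_\infty,\norm{\beta}_\infty\leq1.
\]
\end{lemma}
\begin{proof}
Adding small multiples of $I$ and using compactness, we may assume that $b,c$ are invertible. For $s>0$ put $g_s:=sb+c/s$. The real and imaginary parts of $a$ lie between $-g_s/2$ and $g_s/2$. Hence $\lVert g_s^{-1/2}ag_s^{-1/2}\rVert_\infty\leq1$, that is, $|\xi^*a\eta|^2\leq(\xi^*g_s\xi)(\eta^*g_s\eta)$ for all $\xi,\eta$. Minimizing over $s$, we get
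\begin{equation}\label{eq:polar}
    |\xi^*a\eta|\leq\lVert b^{1/2}\xi\rVert\,\lVert c^{1/2}\eta\rVert+\lVert c^{1/2}\xi\rVert\,\lVert b^{1/2}\eta\rVert.
\end{equation}

The matrices of the required form make up a compact convex set. The maximum of $\re\tr(\,\cdot\,h)$ on this set is $N_1+N_2$, where $N_1:=\lVert c^{1/2}hb^{1/2}\rVert_1$ and $N_2:=\lVert b^{1/2}hc^{1/2}\rVert_1$. By separation and density, it suffices to prove $|\tr(ah)|\leq N_1+N_2$ for invertible $h$.

Singular value decompositions of $c^{1/2}hb^{1/2}$ and $b^{1/2}hc^{1/2}$ give factorizations $h=Y_1X_1^*=Y_2X_2^*$ into invertible matrices with
\[
    \lVert b^{1/2}X_1\rVert_2^2=\lVert c^{1/2}Y_1\rVert_2^2=N_1,\qquad
    \lVert c^{1/2}X_2\rVert_2^2=\lVert b^{1/2}Y_2\rVert_2^2=N_2.
\]
These properties persist if $X_i$ and $Y_i$ are multiplied on the right by the same unitary matrix. So we may assume that $\Lambda:=Y_1^{-1}Y_2$ is positive and diagonal. Then $Y_2=Y_1\Lambda$ and $X_2=X_1\Lambda^{-1}$.

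Let $\xi_i,\eta_i$ be the columns of $X_1,Y_1$, so that $\tr(ah)=\sum_i\xi_i^*a\eta_i$. Apply \eqref{eq:polar} to each summand. By the Cauchy--Schwarz inequality, the first terms add up to at most $N_1$. The second terms do not change if $\xi_i,\eta_i$ are replaced by the columns of $X_2,Y_2$. Hence they add up to at most $N_2$.
\end{proof}

We use the matrix Khintchine inequality \cite{TJ,Tropp} in the following form: for $D\times D$ matrices $B_j$
\begin{equation}\label{eq:nck}
    \Expect\Bigl\lVert\sum_j\eps_jB_j\Bigr\rVert_\infty^2\leq C(1+\log D)\sum_j\norm{B_j}_\infty^2.
\end{equation}
The next lemma is a standard consequence.

\begin{lemma}[Chaos]\label{l:chaos}
Let $Q_{ij}$, $1\leq i,j\leq n$, be $D\times D$ matrices with $\norm{Q_{ij}}_\infty\leq1$. Then
\[
    \Expect\Bigl\lVert\sum_{i,j}\eps_i\eps_jQ_{ij}\Bigr\rVert_\infty\leq Cn(1+\log D).
\]
\end{lemma}
\begin{proof}
The diagonal terms contribute at most $n$. The remaining sum is the average of $4\sum_{i\in S,\,j\notin S}\eps_i\eps_jQ_{ij}$ over all $S\subset\{1,\ldots,n\}$. For fixed $S$ apply \eqref{eq:nck} first to the signs in $S$ and then to the others. This bounds the second moment of the norm by $Cn^2(1+\log D)^2$.
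\end{proof}

The third lemma combines a noncommutative Schur test with the weighted interpolation used in \cite{Beigi,MHR}. For completely positive maps it is close to Pisier's interpolation of regular operators \cite{Pisier}.

\begin{lemma}[Weights]\label{l:weights}
Let $1<p<2$. Let $T\colon\Tcal_p(\Cx^d)\to\Tcal_p(\Cx^D)$ satisfy $\norm{T}_{p\to p}\leq1$ and map every non-zero $x\geq0$ to a positive definite matrix. Then there is an entire family of linear maps $T(z)$, bounded on vertical strips, with $T(1/p)=T$ and the following properties.
\begin{enumerate}
    \item[(a)] If $\re z=1/2$, then $\norm{T(z)}_{2\to2}\leq1$.
    \item[(b)] If $\re z=1$, then $T(z)=\sum_{k,l=0}^3\iu^{k+l}S_{kl}$ for some positive maps $S_{kl}$ with $\norm{S_{kl}}_{1\to1}\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ maximize $\norm{Tx}_p$ over $x\geq0$ with $\norm{x}_p=1$. Put $\tau:=T\sigma$ and $\lambda:=\norm{\tau}_p\leq1$. For $x\geq0$ the function
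\[
    s\mapsto\lambda^p\tr(\sigma+sx)^p-\tr(\tau+sTx)^p
\]
is non-negative for $s\geq0$ and vanishes at $0$. So its right derivative at $0$ is non-negative, that is, $\tr(\tau^{p-1}Tx)\leq\lambda^p\tr(\sigma^{p-1}x)$. Since $\tau$ is positive definite, this shows that $\sigma$ is positive definite and $T^*(\tau^{p-1})\leq\sigma^{p-1}$. Define
\[
    T(z)x:=\tau^{\gamma}\,T(\sigma^{-\gamma}x\sigma^{-\gamma})\,\tau^{\gamma},\qquad\gamma=\frac{pz-1}{2}.
\]
The maps $T(0)$ and $T(1)$ are positive, with $T(0)I=I$ and $T(1)^*I\leq I$. By the Russo--Dye theorem, $\norm{S}_{\infty\to\infty}=\norm{SI}_\infty$ for any positive map $S$. Hence $\norm{T(0)}_{\infty\to\infty}\leq1$ and $\norm{T(1)}_{1\to1}\leq1$.

For real $s,y$ we have
\[
    T(s+\iu y)x=u\,\bigl(T(s)(vxv)\bigr)\,u
\]
with the unitary matrices $u=\tau^{\iu py/2}$ and $v=\sigma^{-\iu py/2}$. So the two bounds hold on the whole lines $\re z=0$ and $\re z=1$. Stein interpolation gives (a).

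For (b), note that $uxu=\sum_{k=0}^3\iu^ku_kxu_k^*$ with the contractions $u_k:=(u+\iu^ku^*)/2$. Define $v_l$ in the same way, and take $S_{kl}x:=u_k\bigl(T(1)(v_lxv_l^*)\bigr)u_k^*$.
\end{proof}

The last lemma adapts the argument of \cite{IVV} to functions whose increments lie in a prescribed set.

\begin{lemma}[Increments]\label{l:incr}
Let $1\leq q\leq2$. Let $\Dcal$ be a subset of a separable Banach space $X$ such that
\[
    \Expect\Bigl\lVert\sum_{j=1}^k\eps_jx_j\Bigr\rVert\leq Mk^{1/q}\quad\text{for all $k$ and all }x_1,\ldots,x_k\in\Dcal.
\]
Let $f=f(A_1,\ldots,A_n)$ be a bounded measurable $X$-valued function of i.i.d. random elements. Suppose that replacing any one argument changes $f$ by an element of $\Dcal$. Then
\[
    \Expect\norm{f-\Expect f}\leq\pi Mn^{1/q}.
\]
\end{lemma}
\begin{proof}
Take $2n$ independent copies $A_j^{(\pm1)}$ and put $g(\eps):=f(A_1^{(\eps_1)},\ldots,A_n^{(\eps_n)})$. For each $\eps$, the values $g(\eps)$ and $g(-\eps)$ are independent copies of $f$. By Jensen's inequality, it suffices to bound $\Expect_\eps\norm{g(\eps)-g(-\eps)}$ with all $A_j^{(\pm1)}$ fixed. Extend $g$ to $[-1,1]^n$ so that it is affine in each variable. Then $\partial_jg$ does not depend on the $j$-th variable, and $2\partial_jg\in\Dcal$ at the vertices of the cube.

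For $|s|<1$ let $\xi_j$ be independent signs with mean $s$, independent of $\eps$. Put $\eta_j:=\eps_j\xi_j$. Since $\Expect(\xi_j-s)\xi_j=1-s^2$, we have
\[
    \frac{d}{ds}g(s\eps)=\sum_j\eps_j\Expect_\xi\partial_jg(\eta)
    =\frac1{1-s^2}\Expect_\xi\sum_j(\xi_j-s)\eta_j\partial_jg(\eta).
\]
As $\eps$ is uniform, $\eta$ is independent of $\xi$. Fix $\eta$. Let $\xi'$ be an independent copy of $\xi$, and let $J:=\{j:\xi_j\neq\xi_j'\}$. Given $J$, the numbers $(\xi_j-\xi'_j)\eta_j/2$, $j\in J$, are independent uniform signs. Therefore
\[
    \Expect_\xi\Bigl\lVert\sum_j(\xi_j-s)\eta_j\partial_jg(\eta)\Bigr\rVert
    \leq\Expect_{\xi,\xi'}\Bigl\lVert\sum_j(\xi_j-\xi_j')\eta_j\partial_jg(\eta)\Bigr\rVert
    \leq M\Expect|J|^{1/q}\leq M\bigl(n(1-s^2)\bigr)^{1/q}.
\]
It remains to integrate over $s$ and to use $\int_{-1}^1(1-s^2)^{1/q-1}\,ds\leq\pi$.
\end{proof}

\section{Proof of Theorem~\ref{t:khin}}\label{s:khin}

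\begin{proof}[Proof of Theorem~\ref{t:khin}]
Put $F:=\sum_j\eps_jT_j$ and $\ell:=1+\log d$. If projections $P_D$ of finite rank increase to $I$, then $P_DT_j(\cdot)P_D\to T_j$ in norm, because the domain is finite-dimensional. So we may assume that $\Hcal=\Cx^D$, provided that our bounds do not depend on $D$. Let $e_1,\ldots,e_D$ be the standard basis.

\smallskip
\emph{The case $p=1$, $q=2$.}
Define $d\times d$ matrices $a_{j;kl}$ by $e_k^*(T_jx)e_l=\tr(a_{j;kl}x)$, and put $b_{j;k}:=a_{j;kk}$. The map $T_j$ is positive and does not increase the trace of positive matrices. Hence
\begin{equation}\label{eq:povm}
    b_{j;k}\geq0,\qquad\sum_kb_{j;k}\leq I.
\end{equation}
Since $T_j(\psi\psi^*)\geq0$, we have $|\psi^*a_{j;kl}\psi|^2\leq(\psi^*b_{j;k}\psi)(\psi^*b_{j;l}\psi)$. By Lemma~\ref{l:split} (Splitting),
\[
    a_{j;kl}=u_{j;kl}+v_{j;kl},\qquad
    u_{j;kl}=b_{j;k}^{1/2}\alpha_{j;kl}b_{j;l}^{1/2},\qquad
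    v_{j;kl}=b_{j;l}^{1/2}\beta_{j;kl}b_{j;k}^{1/2},
\]
where $\alpha_{j;kl}$ and $\beta_{j;kl}$ are contractions. Put $U_{kl}:=\sum_j\eps_ju_{j;kl}$ and $V_{kl}:=\sum_j\eps_jv_{j;kl}$.

The unit ball of $\Tcal_1(\Cx^d)$ is the convex hull of the matrices $\eta\xi^*$ with unit vectors $\xi,\eta$. For such vectors
\[
    \norm{F(\eta\xi^*)}_2^2\leq2\sum_{k,l}|\xi^*U_{kl}\eta|^2+2\sum_{k,l}|\xi^*V_{kl}\eta|^2.
\]
Also $|\xi^*U\eta|^2=(\xi\otimes\eta)^*(U\otimes U^*)(\eta\otimes\xi)$ for any matrix $U$. Thus
\begin{equation}\label{eq:square}
    \norm{F}_{1\to2}^2\leq2\Bigl\lVert\sum_{k,l}U_{kl}\otimes U_{kl}^*\Bigr\rVert_\infty+2\Bigl\lVert\sum_{k,l}V_{kl}\otimes V_{kl}^*\Bigr\rVert_\infty.
\end{equation}
The first sum in \eqref{eq:square} equals $\sum_{i,j}\eps_i\eps_jQ_{ij}$, where $Q_{ij}$ is the $d^2\times d^2$ matrix
\[
    Q_{ij}=\sum_{k,l}(b_{i;k}\otimes b_{j;l})^{1/2}\,(\alpha_{i;kl}\otimes\alpha_{j;kl}^*)\,(b_{i;l}\otimes b_{j;k})^{1/2}.
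\]
This is the product of a block row, a block diagonal contraction and a block column, all indexed by the pairs $(k,l)$. By \eqref{eq:povm},
\[
    \norm{Q_{ij}}_\infty\leq\Bigl\lVert\sum_{k,l}b_{i;k}\otimes b_{j;l}\Bigr\rVert_\infty^{1/2}\Bigl\lVert\sum_{k,l}b_{i;l}\otimes b_{j;k}\Bigr\rVert_\infty^{1/2}\leq1.
\]
The second sum in \eqref{eq:square} has the same form after $k$ and $l$ are interchanged. Lemma~\ref{l:chaos} (Chaos) now gives $\Expect\norm{F}_{1\to2}^2\leq Cn\ell$.

\smallskip
\emph{The case $p=1$, $1\leq q\leq2$.}
By H\"older's inequality, $\norm{F}_{1\to q}\leq\norm{F}_{1\to1}^{2/q-1}\norm{F}_{1\to2}^{2-2/q}$. Since $\norm{F}_{1\to1}\leq n$, the previous case and Jensen's inequality give
\begin{equation}\label{eq:end1}
    \Expect\norm{F}_{1\to q}\leq Cn^{1/q}\ell^{1-1/q}.
\end{equation}

\smallskip
\emph{The case $p=q=2$.}
Let $B_j\colon\Tcal_2(\Cx^d)\to\Tcal_2(\Cx^D)$ be any contractions, positive or not. Lemma~\ref{l:chaos} (Chaos) with $Q_{ij}=B_i^*B_j$, which act on a space of dimension $d^2$, gives
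\begin{equation}\label{eq:end2}
    \Expect\Bigl\lVert\sum_j\eps_jB_j\Bigr\rVert_{2\to2}\leq C(n\ell)^{1/2}.
\end{equation}

\smallskip
\emph{The case $1<p<2$.}
Add to each $T_j$ a small multiple of the map $x\mapsto(\tr x)I$ and rescale. By continuity, we may thus assume that Lemma~\ref{l:weights} (Weights) applies to each $T_j$. Put $F(z):=\sum_j\eps_jT_j(z)$. Since $p\leq q\leq2$, there are $\theta\in(0,1)$ and $r\in[1,2]$ with
\[
    \frac1p=(1-\theta)+\frac\theta2,\qquad\frac1q=\frac{1-\theta}{r}+\frac\theta2.
\]
For $\re z=1/2$ we have $\Expect\norm{F(z)}_{2\to2}\leq C(n\ell)^{1/2}$ by \eqref{eq:end2}. For $\re z=1$ the map $F(z)$ is a combination, with coefficients of modulus one, of sixteen sums to which \eqref{eq:end1} applies. So on this line $\Expect\norm{F(z)}_{1\to r}\leq Cn^{1/r}\ell^{1-1/r}$.

For each choice of signs take $x,y$ with $\norm{x}_p=\norm{y}_{q^*}=1$ and $\tr(y\,Fx)=\norm{F}_{p\to q}$. Let $x=u|x|$ and $y=v|y|$ be the polar decompositions. Let $w$ be the affine function with $w(1/2)=1/2$ and $w(1)=1-1/r$, so that $w(1/p)=1/q^*$. Taking powers on the supports, define
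\[
    h(z):=\Expect\tr\Bigl(v|y|^{q^*w(z)}\;F(z)\bigl(u|x|^{pz}\bigr)\Bigr).
\]
This function is entire and bounded on the strip $1/2\leq\re z\leq1$. By H\"older's inequality, $|h(z)|$ is at most $\Expect\norm{F(z)}_{2\to2}$ on the left boundary and at most $\Expect\norm{F(z)}_{1\to r}$ on the right one. The three lines theorem gives
\[
    \Expect\norm{F}_{p\to q}=h(1/p)\leq C\bigl(n^{1/r}\ell^{1-1/r}\bigr)^{1-\theta}(n\ell)^{\theta/2}=Cn^{1/q}\ell^{1-1/q}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:gen}}\label{s:gen}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
By scaling, assume that $L=1$. For the first assertion it suffices to find a positive $\Phi$ with $\norm{\Phi}_{p\to p}\leq13$ such that $A+\Phi$ is positive. By the spectral theorem, positivity need only be checked on the operators $\psi\psi^*$.

The map $A$ preserves self-adjointness, so $r(\psi,\varphi):=\varphi^*A(\psi\psi^*)\varphi$ is real. For unit vectors $|r|\leq1$. If $\varphi\perp\psi$, then the function $\varphi^*e^{At}(\psi\psi^*)\varphi$ is non-negative and vanishes at $t=0$. Hence $r(\psi,\varphi)\geq0$ in this case. For a unit vector $g$ define an operator $K_g$ on $\Hcal$ by
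\[
    K_g\psi:=A(\psi g^*)g.
\]
Then $\norm{K_g}_\infty\leq1$.

Take any unit vectors $\psi,\varphi$ and put $\gamma:=\varphi^*\psi$. Let $g$ be a unit vector orthogonal to both. For $|\zeta|=1$ the vectors $\psi+\gamma\zeta g$ and $\varphi-\zeta g$ are orthogonal, so $r$ is non-negative on this pair. Averaging over $\zeta$ gives
\[
    r(\psi,\varphi)+r(\psi,g)+|\gamma|^2\bigl(r(g,\varphi)+r(g,g)\bigr)-2\re(\bar\gamma\,\varphi^*K_g\psi)\geq0.
\]
Consequently,
\begin{equation}\label{eq:cross}
    r(\psi,\varphi)+2|\gamma|^2+r(\psi,g)\geq2\re(\bar\gamma\,\varphi^*K_g\psi).
\end{equation}

\smallskip
\emph{The case $\dim\Hcal=\infty$.}
Fix an orthonormal basis $(e_k)$. A subsequence of $(K_{e_k})$ converges in the weak operator topology to a contraction $K$. If $\psi,\varphi$ are finite combinations of the basis vectors, then \eqref{eq:cross} holds with $g=e_k$ for all large $k$. The operator $A(\psi\psi^*)$ is compact, so $r(\psi,e_k)\to0$. In the limit,
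\[
    r(\psi,\varphi)+2|\gamma|^2\geq2\re(\bar\gamma\,\varphi^*K\psi).
\]
By density this holds for all unit $\psi,\varphi$. It says that $\Psi_0x:=Ax+2x-Kx-xK^*$ defines a positive map. This proves the last assertion with $G:=K-I$. For $\Phi x:=3x+KxK^*$ we have $\norm{\Phi}_{p\to p}\leq4$, and the map $(A+\Phi)x=\Psi_0x+(I+K)x(I+K)^*$ is positive.

\smallskip
\emph{The case $\dim\Hcal=D\leq13$.}
Take $\Phi x:=(\tr x)I$. Its norm is $D$, and $A(\psi\psi^*)+I\geq0$ for every unit $\psi$.

\smallskip
\emph{The case $13<\dim\Hcal=D<\infty$.}
The contraction $K:=D^{-1}\sum_{i=1}^DK_{g_i}$ does not depend on the orthonormal basis $(g_i)$, since it is the normalized trace of a sesquilinear expression. Define a self-adjoint matrix $R$ by $\tr(Ax)=\tr(Rx)$. Then $\norm{R}_{p^*}\leq D^{1/p^*}$ and $\sum_ir(\psi,g_i)=\psi^*R\psi$.

Given $\psi,\varphi$, choose the basis so that both lie in the span of $g_1,g_2$. Sum \eqref{eq:cross} over $g=g_3,\ldots,g_D$. Restoring the terms with $g_1,g_2$ costs at most $2$ on the left and at most $4$ on the right. We obtain
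\[
    (D-2)\bigl(r(\psi,\varphi)+2|\gamma|^2\bigr)+\psi^*R\psi+6
    \geq2D\re(\bar\gamma\,\varphi^*K\psi)\geq-D\bigl(|\gamma|^2+|\varphi^*K\psi|^2\bigr).
\]
Hence $A+\Phi$ is positive for the positive map
\[
    \Phi x:=2x+\frac{D}{D-2}(x+KxK^*)+\frac{\tr\bigl((|R|+6I)x\bigr)}{D-2}\,I.
\]
Since $\norm{|R|+6I}_{p^*}\norm{I}_p\leq7D$, we have $\norm{\Phi}_{p\to p}\leq2+9D/(D-2)\leq13$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
As in \cite{GOSS,DS}, we compare both $e^{\Expect At}$ and $W_n(t)$ with $\Expect W_n(t)=(\Expect e^{Ah})^n$, where $h:=t/n$.

First consider the non-random part. Taylor's formula gives $\norm{\Expect e^{Ah}-e^{\Expect Ah}}_{p\to p}\leq L^2h^2e^{Lh}$. By telescoping, $\Expect W_n(t)\to e^{\Expect At}$ in norm. Hence $\norm{e^{\Expect At}}_{p\to p}\leq e^{\kappa t}$ for all $t\geq0$. Taylor's formula with the integral remainder now gives the same one-step bound with $e^{\kappa h}$ in place of $e^{Lh}$. Telescoping again, we get
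\begin{equation}\label{eq:bias}
    \norm{\Expect W_n(t)-e^{\Expect At}}_{p\to p}\leq e^{\kappa t}\min\Bigl\{2,\frac{L^2t^2}{n}\Bigr\}\leq\frac{\sqrt2\,Lte^{\kappa t}}{\sqrt n}.
\end{equation}

Now consider the random part. Let $B,B'$ be two values of $A$. If the $j$-th generator in $W_n(t)$ is changed from $B'$ to $B$, then by Duhamel's formula $W_n(t)$ changes by
\begin{equation}\label{eq:duhamel}
    \int_0^hP\,e^{B(h-u)}(B-B')e^{B'u}\,Q\,du.
\end{equation}
Here $P$ and $Q$ are the compositions of the factors before and after the $j$-th one. By Theorem~\ref{t:gen}, $B-B'$ is a difference of two positive pre-channels of norm at most $27L$. All other factors in \eqref{eq:duhamel} are positive, and the product of their norms is at most $e^{\kappa t}$. So \eqref{eq:duhamel} is a difference of two positive pre-channels whose norms in $\Lcal(\Tcal_p)$ are at most
\[
    \delta:=27Lte^{\kappa t}/n.
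\]

Let $X:=\Lcal(\Tcal_p(E\Hcal),\Tcal_q)$. This space is separable because $E$ has finite rank. Let $\Dcal\subset X$ consist of all differences of two positive maps $\Tcal_p(E\Hcal)\to\Tcal_p$ of norm at most $\delta$. By Theorem~\ref{t:khin} and the triangle inequality, $\Dcal$ satisfies the hypothesis of Lemma~\ref{l:incr} (Increments) with $M=C\delta(1+\log d)^{1-1/q}$. Applying that lemma to the restriction of $W_n(t)$, we obtain
\[
    \Expect\norm{W_n(t)-\Expect W_n(t)}_{E;p,q}\leq CLte^{\kappa t}\left(\frac{1+\log d}{n}\right)^{1-1/q}.
\]
Together with \eqref{eq:bias} this gives \eqref{eq:mean}, because $\norm{\cdot}_q\leq\norm{\cdot}_p$ and $1-1/q\leq1/2$.

By \eqref{eq:duhamel}, replacing one generator changes $Z:=Z_n(t,E)$ by at most $b:=2Lte^{\kappa t}/n$. McDiarmid's inequality \cite{McD} states that then $\Pr\{Z>\Expect Z+v\}\leq\exp(-2v^2/(nb^2))$ for $v>0$. For $v=sLte^{\kappa t}$ this is \eqref{eq:tail}.
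\end{proof}

\section{Proofs of Theorem~\ref{t:lower} and Corollary~\ref{c:slln}}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(a) As in \cite{CHKT}, we use commuting Hamiltonians. Take any orthonormal sequence $e_1,e_2,\ldots$ and put
\begin{equation}\label{eq:ham}
    Ax:=-\iu(Hx-xH),\qquad H:=\frac12\sum_{k\geq2}\eps_ke_ke_k^*.
\end{equation}
This random pre-channel is $(1,0)$-admissible, and $\Expect A=0$. Let $E$ project onto the span of $e_1,\ldots,e_d$. For $k\geq2$ we have $W_n(1)(e_ke_1^*)=e^{-\iu S_k/(2n)}e_ke_1^*$, where the $S_k$ are independent sums of $n$ independent signs. Hence
\[
    Z_n(1,E)\geq\frac1{\pi n}\max_{2\leq k\leq d}|S_k|.
\]
Put $m:=\min\{n,\max\{1,\lfloor\log_{11}d\rfloor\}\}$, and split the $n$ signs into $m$ blocks of size at least $n/(2m)$. By symmetry and the Paley--Zygmund inequality, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. So
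\[
    \Pr\{S_k\geq\sqrt{nm/8}\}\geq11^{-m}\geq\frac1{11d}.
\]
Since $d-1\geq d/2$, at least one of these events with $2\leq k\leq d$ occurs with probability at least $1-e^{-1/22}$. This proves (a).

\smallskip
For (b) and (c) we use a common construction. Take $n\geq2$ contractions $V_\mu$ on $\Hcal$ with $V_\mu V_{\mu'}=0$ for all $\mu,\mu'$. Put $T_\mu x:=V_\mu xV_\mu^*$, and let $A:=T_\mu$ with a uniformly random index $\mu$. Then $A$ is $(1,1)$-admissible and generates completely positive semigroups. All products $T_\mu T_{\mu'}$ vanish, so
\[
    W_n(1)-e^{\Expect A}=\frac1n\sum_\mu(\nu_\mu-1)T_\mu,
\]
where $\nu_\mu$ is the number of times the index $\mu$ is drawn. Counting only the indices that are never drawn, we get
\begin{equation}\label{eq:occup}
    \Expect\frac1n\sum_\mu|\nu_\mu-1|\geq\Bigl(1-\frac1n\Bigr)^n\geq\frac14.
\end{equation}

(b) Take orthonormal vectors $e_0,\ldots,e_n$, and put $V_j:=e_je_0^*$ for $1\leq j\leq n$ and $E:=e_0e_0^*$. Then
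\[
    Z_n(1,E)=\frac1n\Bigl(\sum_j|\nu_j-1|^q\Bigr)^{1/q}\geq n^{1/q-1}\cdot\frac1n\sum_j|\nu_j-1|,
\]
and \eqref{eq:occup} applies.

(c) We work in a subspace $(\Cx^{N+1})^{\otimes m}\otimes\Cx^2$ of $\Hcal$ and extend operators by zero. Let $e_0,\ldots,e_N$ and $f_0,f_1$ be the standard bases of $\Cx^{N+1}$ and $\Cx^2$. For $1\leq k\leq m$ and $1\leq j\leq N$, let $V_{kj}$ act as $e_je_0^*$ on the $k$-th factor, as $f_1f_0^*$ on $\Cx^2$, and as the identity on the other factors. Put $E:=I\otimes f_0f_0^*$.

Choose $s_{kj}\in\{\pm1\}$ with $s_{kj}(\nu_{kj}-1)=|\nu_{kj}-1|$, and define
\[
    x_k:=2^{-1/p}\Bigl(e_0e_0^*+N^{-1/p}\sum_{j=1}^Ns_{kj}e_je_j^*\Bigr).
\]
Define $y_k$ by the same formula with $p^*$ in place of $p$. Then $\norm{x_k}_p=\norm{y_k}_{p^*}=\tr(y_kx_k)=1$. For $x:=x_1\otimes\ldots\otimes x_m\otimes f_0f_0^*$ and $y:=y_1\otimes\ldots\otimes y_m\otimes f_1f_1^*$ we have $\tr(y\,T_{kj}x)=\frac12N^{-1/p^*}s_{kj}$. Therefore
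\[
    Z_n(1,E)\geq\frac12N^{-1/p^*}\cdot\frac1n\sum_{k,j}|\nu_{kj}-1|.
\]
It remains to use \eqref{eq:occup} and the identity $1/N=\log d/(n\log(N+1))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:slln}]
Assume (ii). Since $q>1$, inequality \eqref{eq:mean} gives $\Expect Z_n(t,E_n)\to0$ for every $t$. By \eqref{eq:tail} and the Borel--Cantelli lemma, almost surely $Z_n(t,E_n)\to0$ for all rational $t\geq0$. On $[0,T]$ the functions $t\mapsto Z_n(t,E_n)$ have the common Lipschitz constant $2Le^{LT}$. So the convergence is uniform, which is (i).

Assume that (ii) fails. Then $\rank E_n\to\infty$. Choose an orthonormal sequence whose first $\rank E_n$ vectors span $E_n\Hcal$ for every $n$, and define $A$ by \eqref{eq:ham}. By the proof of Theorem~\ref{t:lower}(a), $\Expect Z_n(1,E_n)$ does not tend to zero. Since $Z_n(1,E_n)\leq2$, there is no convergence to zero even in probability. So (i) fails.
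\end{proof}

\begin{thebibliography}{99}

\bibitem{GOSS} J.\,E. Gough, Yu.\,N. Orlov, V.\,Zh. Sakbaev and O.\,G. Smolyanov. \emph{Law of large numbers for random quantum dynamical semigroups}. arXiv:2203.02266.

\bibitem{DS} S.\,V. Dzhenzher and V.\,Zh. Sakbaev. \emph{The law of large numbers for discrete generalized quantum channels}. arXiv preprint, April 2025.

\bibitem{DS2} S.\,V. Dzhenzher and V.\,Zh. Sakbaev. \emph{The strong law of large numbers for random semigroups on uniformly smooth Banach spaces}. Adv. Oper. Theory 11, article 4.

\bibitem{Kom} A.\,E. Komagorov. \emph{Strong law of large numbers for random semigroups in norm topology}. arXiv:2610.41346.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J.\,A. Tropp. \emph{Concentration for random product formulas}. PRX Quantum 2 (2021), 040305.

\bibitem{HNTW} D. Huang, J. Niles-Weed, J.\,A. Tropp and R. Ward. \emph{Matrix concentration for products}. Found. Comput. Math. 22 (2022), 1767--1799.

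\bibitem{Fukuda} M. Fukuda. \emph{Concentration of quantum channels with random Kraus operators via matrix Bernstein inequality}. arXiv:2409.06862.

\bibitem{CLLY} H. Chen, B. Li, J. Lu and L. Ying. \emph{A randomized method for simulating Lindblad equations and thermal state preparation}. arXiv:2407.06594.

\bibitem{BGJLR} A.\,S. Bandeira, S. Gopi, H. Jiang, K. Lucca and T. Rothvoss. \emph{A geometric perspective on the injective norm of sums of random tensors}. arXiv preprint, 2024.

\bibitem{FXLL} Z. Fang, Y. Xu, Q. Liu and Y. Li. \emph{Cotype of triple projective tensor products of Hilbert spaces}. arXiv:2612.23743.

\bibitem{PS} G. Pisier and D. Shlyakhtenko. \emph{Grothendieck's theorem for operator spaces}. Invent. Math. 150 (2002), 185--217.

\bibitem{Xu} Q. Xu. \emph{Operator-space Grothendieck inequalities for noncommutative $L_p$-spaces}. Duke Math. J. 131 (2006), 525--574.

\bibitem{HM} U. Haagerup and M. Musat. \emph{The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras}. Invent. Math. 174 (2008), 139--163.

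\bibitem{IVV} P. Ivanisvili, R. van Handel and A. Volberg. \emph{Rademacher type and Enflo type coincide}. Ann. of Math. 192 (2020), 665--678.

\bibitem{Lindblad} G. Lindblad. \emph{On the generators of quantum dynamical semigroups}. Comm. Math. Phys. 48 (1976), 119--130.

\bibitem{KOST} B. Kuzma, M. Omladi\v{c}, K. \v{S}ivic and J. Teichmann. \emph{Exotic one-parameter semigroups of endomorphisms of a symmetric cone}. Linear Algebra Appl. 477 (2015), 42--75.

\bibitem{Elmursi} M. Elmursi. \emph{Decomposition of bilinear forms as sums of bounded forms}. J. Operator Theory 75 (2016), no.~2.

\bibitem{TJ} N. Tomczak-Jaegermann. \emph{The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\leq p<\infty)$}. Studia Math. 50 (1974), 163--182.

\bibitem{Tropp} J.\,A. Tropp. \emph{The expected norm of a sum of independent random matrices: an elementary approach}. In: High Dimensional Probability VII. Birkh\"auser, 2016, 173--202.

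\bibitem{Beigi} S. Beigi. \emph{Sandwiched R\'enyi divergence satisfies data processing inequality}. J. Math. Phys. 54 (2013), 122202.

\bibitem{MHR} A. M\"uller-Hermes and D. Reeb. \emph{Monotonicity of the quantum relative entropy under positive maps}. Ann. Henri Poincar\'e 18 (2017), 1777--1788.

\bibitem{Pisier} G. Pisier. \emph{Regular operators between non-commutative $L_p$-spaces}. Bull. Sci. Math. 119 (1995), 95--118.

\bibitem{McD} C. McDiarmid. \emph{On the method of bounded differences}. In: Surveys in Combinatorics. Cambridge Univ. Press, 1989, 148--188.

\end{thebibliography}

\end{document}
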